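# A Short Proof of the Oracle Property for Shrinkage Estimation in the Partially Linear Varying Coefficient Model with Random Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, a short proof is given of the convergence rate, sparsity and oracle property of Li's SCAD-penalized spline estimator for the partially linear varying coefficient (PLVC) model with random effect. The model is assumed identifiable, the covariates have four moments, and the numbers of covariates and of measurements per subject are fixed. The within-subject covariance is either known or, for a random intercept with four error moments, estimated. All three conclusions come from one identity, whose terms are bounded by Chebyshev's inequality. Under the usual conditions on smoothness, knots and tuning, the estimating equation is also shown to have a unique root with probability tending to one. The published normal limit needs a correction: it holds if and only if an explicit spline bias is $o(n^{-1/2})$, and an example shows that the published conditions do not imply this.

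## 1. Introduction

The PLVC model allows some regression coefficients to change with an index variable while the others remain constant. For longitudinal data, Li [1] added a random effect and selected both kinds of coefficients with the SCAD penalty of [2], using a penalized estimating equation as in [3]. See [4] for a related spline procedure. The main result of [1], its Theorems 2–4, is the oracle property of this estimator. The proofs and the definition of the limiting covariance are left to a supplement available on request, which we have not seen.

Published proofs of results of this type have two parts. The first removes the spline coefficients by a sample projection, which must then be compared with a population projection. See, for example, [5] for independent data and [6]–[8] for clustered data. In [8], which treats the PLVC model, this takes a seven-part lemma, Bernstein's inequality, supremum-norm bounds and a conditional central limit theorem. The second part treats the penalty. One either locates a consistent local minimizer and then proves it sparse [2] [7], or analyzes the oracle estimator and verifies its optimality [9]–[11]. In particular, [10] gives conditions under which it is the only local minimizer. Several of these papers allow growing dimensions or cluster sizes, which neither [1] nor this article considers.

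In this article, the estimating equation is written as
$$\hat G\Delta+\zeta=\hat S,$$
where $\hat G$ is the Gram matrix, $\Delta$ the estimation error, $\zeta$ the penalty term and $\hat S$ the score. Multiplying by $\Delta$ gives the rate. Solving for $\zeta$ gives sparsity. Multiplying by one nonrandom matrix gives the normal limit. The last step works because the smoothness assumed in [1] allows $\hat G$ to be replaced by its population value in the whole equation, at a cost of $o_p(n^{-1/2})$. No sample projection, exponential inequality, expansion of the penalized criterion or separate study of the oracle estimator is needed. The probabilistic tools are Chebyshev's inequality and the central limit theorem for i.i.d. vectors.

The individual devices have precedents. The second-moment bound for the Gram matrix and the linearization of series estimators are those of Newey [12]. Testing a stationarity condition against the error is used in [13], and passing from a crude bound to the flat part of the penalty is used in [14]. The product bound for the bias goes back to [15], and the danger of bias under rate-optimal smoothing to [16]. Our contribution is to combine them into one short argument that also covers the estimated weights.

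The statements of [1] are not true exactly as printed. They need an identifiability condition, the normal limit needs a condition on the bias, and condition (C6) must hold on a neighborhood when the tuning parameters do not tend to zero. We give a counterexample for each point. Our bias condition is necessary and sufficient, so in the setting below the normal limit is proved in every case in which it is true.

Section 2 presents the estimator and the theorems. Section 3 covers iterated weights and adaptive tuning, Section 4 gives the counterexamples, and Section 5 concludes. The proofs are in the Appendix.

## 2. Estimation and Asymptotic Property

### 2.1. Penalized Estimating Equation

Consider $n$ i.i.d. subjects satisfying
$$Y_{ij}=X_{ij}^T\beta_0+Z_{ij}^T\theta_0(U_{ij})+e_{ij},\qquad e_{ij}=W_{ij}^Tv_i+\varepsilon_{ij},\qquad j=1,\dots,m,\tag{1}$$
where $\beta_0\in\mathbb R^q$ and $\theta_0:[0,1]\to\mathbb R^p$ do not depend on $n$. The random effect $v_i$ has mean zero and covariance $D$. The $\varepsilon_{ij}$ are i.i.d. with mean zero and variance $\sigma_\varepsilon^2>0$. The covariates, $v_i$ and $\varepsilon_i$ are mutually independent. Stacking the $m$ rows of a subject, the conditional covariance of $e_i$ is $\Omega_i=W_iDW_i^T+\sigma_\varepsilon^2I_m$.

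Take the splines of order $h+1$ with $k_n$ nonrandom quasi-uniform interior knots, a space of dimension $K=k_n+h+1$. A spline is penalized through its $L^2[0,1]$ norm, so the estimator does not depend on the basis. We therefore use an **orthonormal** basis $b(u)$.

Write $\theta_k=b^T\gamma_k$, and let $\tilde Z_i$ have rows $(Z_{ij}^T\otimes b(U_{ij})^T,X_{ij}^T)$. The vector $\alpha=(\gamma^T,\beta^T)^T$ consists of $p+q$ blocks $\alpha_\ell$, namely $\gamma_1,\dots,\gamma_p,\beta_1,\dots,\beta_q$. Block $\ell$ has tuning parameter $\lambda_\ell\ge0$. As in [1], the penalty is SCAD, given by $p_\lambda(0)=0$ and
$$q_\lambda(t)=p_\lambda'(t)=\min\left\{\lambda,\frac{(a\lambda-t)_+}{a-1}\right\},\qquad a=3.7.\tag{2}$$

Given weight matrices $V_i$, the estimator $\hat\alpha$ is a root of
$$\frac1n\sum_{i=1}^n\tilde Z_i^TV_i(Y_i-\tilde Z_i\alpha)=\zeta,\qquad
\begin{cases}\zeta_\ell=q_{\lambda_\ell}(\|\alpha_\ell\|)\,\alpha_\ell/\|\alpha_\ell\|,&\alpha_\ell\ne0,\\ \|\zeta_\ell\|\le\lambda_\ell,&\alpha_\ell=0.\end{cases}\tag{3}$$
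This is the first-order condition satisfied by every local minimizer of
$$Q(\alpha)=\frac1{2n}\sum_{i=1}^n(Y_i-\tilde Z_i\alpha)^TV_i(Y_i-\tilde Z_i\alpha)+\sum_\ell p_{\lambda_\ell}(\|\alpha_\ell\|).\tag{4}$$

### 2.2. Estimators of the Variance Components

We treat both weightings of [1].

*Known weights.* Here $V_i=\Omega_i^{-1}$, with general $W_i$.

*Estimated weights.* Here $W_{ij}=1$ and $m\ge2$, so that $\Omega_i=\Omega=\sigma_v^21_m1_m^T+\sigma_\varepsilon^2I_m$. We assume $Ev_1^4+E\varepsilon_{11}^4<\infty$, as is implicit in the variance formulas of [1]. With $\hat e_{ij}$ the residuals of the unweighted, unpenalized least squares fit, put
$$\hat\sigma_v^2=\frac1{nm(m-1)}\sum_i\sum_{j\ne k}\hat e_{ij}\hat e_{ik},\qquad \hat\sigma_\varepsilon^2=\frac1{nm}\sum_{i,j}\hat e_{ij}^2-\hat\sigma_v^2.\tag{5}$$
Then $V_i=\hat\Omega^{-1}$, where $\hat\Omega=\hat\sigma_v^21_m1_m^T+\hat\sigma_\varepsilon^2I_m$.

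### 2.3. Asymptotic Properties about the Estimators

We drop the subject index where possible. The symbol $\|\cdot\|$ denotes the Euclidean, Frobenius or $L^2[0,1]$ norm. For random vectors or matrices with $m$ rows, put
$$\langle\xi,\eta\rangle=E(\xi^T\Omega^{-1}\eta),\qquad\|\xi\|_\Omega^2=\operatorname{tr}\langle\xi,\xi\rangle.$$
Let $Z\circ g$ be the $m$-vector with entries $Z_{ij}^Tg(U_{ij})$. Throughout,
$$k_n\asymp n^{1/(2r+1)},\qquad\delta_n=n^{-r/(2r+1)},$$
and $c,C$ denote positive constants. The conditions are numbered as in [1].

**(C1)** Each $\theta_{0k}$ belongs to $C^r[0,1]$, where $2\le r\le h+1$.

**(C2)** Each $U_{ij}$ has a density bounded away from zero and infinity on $[0,1]$.

**(C3)** The number $m$ is fixed.

**(C4)** $E\|X\|^4+E\|Z\|^4<\infty$.

**(C5)** For all $g\in L^2[0,1]^p$, $c\|g\|\le\|Z\circ g\|_\Omega\le C\|g\|$. Moreover, $X\beta=Z\circ g$ almost surely only if $\beta=0$.

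The first half of (C5) is the integrated form of the eigenvalue condition in [1] on $G_1(u)=E(Z^T\Omega^{-1}Z\mid U=u)$. Indeed, if a subject has a single index $U$ with density $f$, then $\|Z\circ g\|_\Omega^2=\int g^TG_1g\,f$. If the index varies within subjects, this half follows from (C2) whenever $\Omega_i$ and $E(Z_{ij}Z_{ij}^T\mid U_{ij}=u)$ have eigenvalues bounded away from zero and infinity. Condition (C2) has no other use. The second half of (C5) is the added identifiability condition.

We begin with the variance components. Misprints of [1] are corrected in (5) and in the variances below.

**Theorem 1.** *Under (C1)–(C5), in the setting of estimated weights,*
$$\sqrt n(\hat\sigma_v^2-\sigma_v^2)\xrightarrow{D}N(0,V_v),\qquad\sqrt{nm}(\hat\sigma_\varepsilon^2-\sigma_\varepsilon^2)\xrightarrow{D}N(0,V_\varepsilon),$$
*where*
$$V_v=\operatorname{Var}(v_1^2)+\frac{4\sigma_v^2\sigma_\varepsilon^2}m+\frac{2\sigma_\varepsilon^4}{m(m-1)},\qquad V_\varepsilon=\operatorname{Var}(\varepsilon_{11}^2)+\frac{2\sigma_\varepsilon^4}{m-1}.$$

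Let $\tau_\ell$ be the norm of the true coefficient or function belonging to block $\ell$. Call the block *active* if $\tau_\ell>0$, and let $\mathcal A$ be the set of active blocks. Put
$$a_n=\max_{\ell\in\mathcal A}q_{\lambda_\ell}(\tau_\ell),\qquad\lambda_{\max}=\max_{\ell\in\mathcal A}\lambda_\ell,\qquad\lambda_{\min}=\min_{\ell\notin\mathcal A}\lambda_\ell,$$
with $\max\emptyset=0$ and $\min\emptyset=\infty$. In [1] the last two extrema run over all blocks, so our tuning conditions are weaker.

**(C6)** For some $\eta>0$, the supremum of $|q_{\lambda_\ell}'(t)|$ over $\ell\in\mathcal A$ and $|t-\tau_\ell|<\eta$, taken where the derivative exists, tends to zero.

This condition is automatic if $\lambda_{\max}\to0$. Condition (C7) of [1] always holds for SCAD and is omitted. The next three theorems apply to both weightings.

**Theorem 2.** *Under (C1)–(C5), equation (3) has a root with probability tending to one.*

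*i) If $\lambda_{\max}\to0$, then, uniformly over all roots,*
$$\|\hat\beta-\beta_0\|+\|\hat\theta-\theta_0\|=O_p(\delta_n).$$

*ii) For any nonrandom tuning parameters satisfying (C6), there is a root with*
$$\|\hat\beta-\beta_0\|+\|\hat\theta-\theta_0\|=O_p(\delta_n+a_n).$$

The *oracle estimator* is the unpenalized least squares fit, with the same weights $V_i$, in which all inactive blocks are set to zero.

**Theorem 3.** *Suppose that (C1)–(C5) hold and*
$$\lambda_{\max}\to0,\qquad\lambda_{\min}/\delta_n\to\infty.\tag{6}$$
*Then, with probability tending to one, the oracle estimator is the only root of (3). In particular, $\hat\beta_l=0$ whenever $\beta_{0l}=0$, and $\hat\theta_k\equiv0$ whenever $\theta_{0k}\equiv0$.*

Let $\beta^*$ and $X^*$ collect the active entries of $\beta$ and the corresponding columns of $X$. Let $\mathcal G$ be the space of all $Z\circ g$, $g\in L^2[0,1]^p$, such that the inactive components of $g$ vanish. It is closed by (C5). Let $\mathcal G_n\subset\mathcal G$ be the subspace in which the components of $g$ are splines.

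Denote by $R$ and $R_n$ the residuals of $X^*$ after columnwise $\langle\cdot,\cdot\rangle$-projection on $\mathcal G$ and $\mathcal G_n$. Thus the columns of $R$ have the form $X_l^*-Z\circ\varphi_l$. Define the nonrandom quantities
$$\Sigma^*=\langle R,R\rangle,\qquad\Sigma_n=\langle R_n,R_n\rangle,\qquad B_n=\langle R_n,Z\circ\theta_0\rangle.\tag{7}$$
The matrix $\Sigma^*$ is positive definite by (C5).

**Theorem 4.** *Under (C1)–(C5) and (6), $\Sigma_n\to\Sigma^*$ and*
$$\sqrt n\,(\hat\beta^*-\beta_0^*-\Sigma_n^{-1}B_n)\xrightarrow{D}N(0,\Sigma^{*-1}).\tag{8}$$
*Consequently,*
$$\sqrt n\,(\hat\beta^*-\beta_0^*)\xrightarrow{D}N(0,\Sigma^{*-1})\tag{9}$$
*if and only if $\sqrt nB_n\to0$. Either of the following is sufficient:*

*i) the functions $\varphi_l$ are Hölder continuous with an exponent greater than $1/2$;*

*ii) the components of $\theta_0$ belong to $C^{r+1}[0,1]$, and $h\ge r$.*

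For example, if $X$ is centered and independent of the other covariates, then $\varphi_l=0$ and (9) holds.

## 3. Practical Computational Issues

The algorithm of [1] alternates between solving (3) and recomputing (5) from the new residuals. Under (C1)–(C5) and (6), Theorems 2–4 hold wherever this iteration is stopped.

To see this, let the weight range over a compact neighborhood of $\Omega^{-1}$ within the positive definite matrices. The Gram matrix and score in (A.4) are linear in the weight, so the proof of Theorem 2 i) is uniform over this neighborhood. The proof of Theorem 1 then gives an updated covariance $\Omega+O_p(n^{-1/2})$, again uniformly. With probability tending to one, all iterates therefore stay in the neighborhood, and (A.5) holds for all of them simultaneously.

**Remark 1.** The proofs of Theorems 2 i), 3 and 4 are unchanged for random tuning parameters satisfying (6) in probability. This covers the choice $\lambda_\ell=\lambda/\|\hat\alpha_\ell^{(0)}\|$ of [1], where $\hat\alpha^{(0)}$ is the unpenalized fit. By Theorem 2 i), it suffices that $\lambda\to0$ and $\lambda/\delta_n^2\to\infty$. We do not claim that cross-validation produces such a $\lambda$.

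## 4. Examples

Three examples show why the statements of [1] have to be amended. In each, $p=q=1$, $W_{ij}=1$, the errors are Gaussian, and the $U_{ij}$ are independent and uniform on $[0,1]$.

**Example 1 (identifiability).** Let $X_{ij}=Z_{ij}$ be i.i.d. standard normal variables, independent of the $U_{ij}$. The separate eigenvalue conditions on $X$ and $Z$ in [1] hold. However, $(\beta_0,\theta_0)=(1,2)$ and $(2,1)$ give the same law, so no estimator is consistent for both.

**Example 2 (bias).** Let $Z_{ij}=1$ and $X_{ij}=\varphi(U_{ij})+\eta_{ij}$, where $\varphi$ is continuous and the $\eta_{ij}$ are standard normal and independent of everything else. Take $\beta_0=1$, $\theta_0(u)=u^r$, $h+1=r$ and $\lambda_\ell=n^{-1/4}$. The conditions of [1] hold, as do (C1)–(C6) and (6).

Let $\Pi_n$ be the $L^2[0,1]$ projection on the splines. If $\int f=0$, then $\langle Z\circ f,Z\circ g\rangle=\operatorname{tr}(\Omega^{-1})\int fg$. Since constants are splines, it follows that $R_n$ has entries $\eta_{ij}+(\varphi-\Pi_n\varphi)(U_{ij})$, and
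$$B_n=\operatorname{tr}(\Omega^{-1})\int_0^1\varphi\,(\theta_0-\Pi_n\theta_0).$$

By scaling, the $L^1$ distance from $u^r$ to the polynomials of degree less than $r$ on an interval of length $t$ is $c_rt^{r+1}$, with $c_r>0$. Hence the functional $\varphi\mapsto\sqrt nB_n$ on $C[0,1]$ has norm at least $c\sqrt nK^{-r}\asymp\sqrt K$. The uniform boundedness principle yields a fixed continuous $\varphi$ for which $\sqrt nB_n$ is unbounded. By (8), $\sqrt n(\hat\beta-\beta_0)$ is not tight. Thus (9) fails, however $\Sigma^*$ is defined.

**Example 3 (condition (C6)).** In Example 2, take $\varphi=0$, known weights and $\sigma_\varepsilon^2>m(a-1)$. Change the tuning parameter of $\beta$ to $\lambda=(1-1/n)/a$. Then $q_\lambda(\beta_0)=q_\lambda'(\beta_0)=0$, so $a_n=0$ for large $n$ and the pointwise version of (C6) in [1] holds.

For a consistent root, eliminating $\gamma$ from (3) would give, with probability tending to one,
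$$\hat\Sigma(\hat\beta-\bar\beta)+\frac{(a\lambda-\hat\beta)_+}{a-1}=0.$$
Here $\bar\beta$ is the unpenalized estimator and $\hat\Sigma$ is a Schur complement of the Gram matrix, so that
$$0<\hat\Sigma\le\frac1n\sum_iX_i^T\Omega^{-1}X_i\xrightarrow{P}\operatorname{tr}\Omega^{-1}<\frac1{a-1}.$$
The left side of the equation is therefore smallest at $\hat\beta=a\lambda$, where it equals $\hat\Sigma(1-1/n-\bar\beta)$. By Theorem 4 with zero tuning parameters, this is positive with probability tending to $1/2$. So no consistent root exists.

## 5. Conclusion and Discussion

This article derived the rate, sparsity and limit distribution of the estimator of [1] from a single identity, under (C1)–(C5) and (6). The same argument gave uniqueness of the root with probability tending to one, and the exact condition under which the limit is centered at the true value. The proof uses the facts that the number of blocks is fixed and that $K^3/n\to0$. It makes no claim about designs in which the number of covariates grows.

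## References

[1] Li, W. (2016) Efficient Shrinkage Estimation about the Partially Linear Varying Coefficient Model with Random Effect for Longitudinal Data. *Open Journal of Statistics*, **6**.

[2] Fan, J. and Li, R. (2001) Variable Selection via Nonconcave Penalized Likelihood and Its Oracle Properties. *Journal of the American Statistical Association*, **96**, 1348-1360.

[3] Johnson, B., Lin, D. and Zeng, D. (2008) Penalized Estimating Functions and Variable Selection in Semiparametric Regression Models. *Journal of the American Statistical Association*, **103**, 672-680.

[4] Zhao, P. and Xue, L. (2009) Variable Selection for Semiparametric Varying Coefficient Partially Linear Models. *Statistics and Probability Letters*, **79**, 2148-2157.

[5] Ahmad, I., Leelahanon, S. and Li, Q. (2005) Efficient Estimation of a Semiparametric Partially Linear Varying Coefficient Model. *Annals of Statistics*, **33**, 258-283.

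[6] Huang, J.Z., Zhang, L. and Zhou, L. (2007) Efficient Estimation in Marginal Partially Linear Models for Longitudinal/Clustered Data Using Splines. *Scandinavian Journal of Statistics*, **34**, 451-477.

[7] Ma, S., Song, Q. and Wang, L. (2013) Simultaneous Variable Selection and Estimation in Semiparametric Modeling of Longitudinal/Clustered Data. *Bernoulli*, **19**, 252-274.

[8] Cheng, M.-Y., Honda, T. and Li, J. (2016) Efficient Estimation in Semivarying Coefficient Models for Longitudinal/Clustered Data. *Annals of Statistics*, **44**, 1988-2017. Supplement in arXiv:1501.00538.

[9] Kim, Y., Choi, H. and Oh, H.-S. (2008) Smoothly Clipped Absolute Deviation on High Dimensions. *Journal of the American Statistical Association*, **103**, 1665-1673.

[10] Kim, Y. and Kwon, S. (2012) Global Optimality of Nonconvex Penalized Estimators. *Biometrika*, **99**, 315-325.

[11] Xue, L. and Qu, A. (2012) Variable Selection in High-Dimensional Varying-Coefficient Models with Global Optimality. *Journal of Machine Learning Research*, **13**, 1973-1998.

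[12] Newey, W.K. (1997) Convergence Rates and Asymptotic Normality for Series Estimators. *Journal of Econometrics*, **79**, 147-168.

[13] Loh, P.-L. and Wainwright, M.J. (2015) Regularized M-Estimators with Nonconvexity: Statistical and Algorithmic Theory for Local Optima. *Journal of Machine Learning Research*, **16**, 559-616.

[14] Fan, J., Xue, L. and Zou, H. (2014) Strong Oracle Optimality of Folded Concave Penalized Estimation. *Annals of Statistics*, **42**, 819-849.

[15] Donald, S.G. and Newey, W.K. (1994) Series Estimation of Semilinear Models. *Journal of Multivariate Analysis*, **50**, 30-40.

[16] Rice, J. (1986) Convergence Rates for Partially Splined Models. *Statistics and Probability Letters*, **4**, 203-208.

[17] de Boor, C. (2001) *A Practical Guide to Splines*. Revised Edition, Springer, New York.

## Appendix

### Preliminary bounds

The choice of $k_n$ and the condition $r\ge2$ give
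$$\delta_n\asymp K^{-r}\asymp\sqrt{K/n},\qquad K\delta_n\to0.\tag{A.1}$$
In particular, $K/\sqrt n\to0$ and $\delta_n^2=o(n^{-1/2})$.

We quote one fact about splines, Jackson's inequality [17, Chapter XII]. If $f\in C^j[0,1]$ with $0\le j\le h$, then some spline is uniformly within $CK^{-j}\omega(f^{(j)},1/K)$ of $f$, where $\omega$ is the modulus of continuity.

Using $j=r-1$, choose $\gamma_{0k}$ with $\sup_u|\theta_{0k}(u)-b(u)^T\gamma_{0k}|\le C\delta_n$, taking $\gamma_{0k}=0$ when $\theta_{0k}\equiv0$. With $\alpha_0=(\gamma_0^T,\beta_0^T)^T$, the model becomes
$$Y=\tilde Z\alpha_0+\rho+e,\qquad\text{where }\rho\in\mathcal G\text{ and }Z\circ\theta_0-\rho\in\mathcal G_n.$$

Each knot interval has length at least $c/K$, so the equivalence of norms on polynomials of degree at most $h$ gives $g(u)^2\le CK\|g\|^2$ for every spline $g$. Taking $g=b(u)^Tb(\cdot)$ shows that $\|b(u)\|^2\le CK$. Thus, with $M=\|X\|+\|Z\|$,
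$$\|\tilde Z\|\le C\sqrt K\,M,\qquad\|\rho\|\le C\delta_nM,\qquad EM^4<\infty.\tag{A.2}$$

By (C5), the distance from $X\beta$ to the closed space of all $Z\circ g$ is a norm in $\beta\in\mathbb R^q$. Hence $\|\beta\|\le C\|X\beta+Z\circ g\|_\Omega$. The triangle inequality and (C5) give the same bound for $\|g\|$. Since $b$ is orthonormal,
$$c\|\alpha\|\le\|\tilde Z\alpha\|_\Omega\le C\|\alpha\|.\tag{A.3}$$
So the eigenvalues of $G=\langle\tilde Z,\tilde Z\rangle$ are bounded away from zero and infinity.

Let $P_n$ denote the average over subjects, and put
$$\hat G(V)=P_n\tilde Z^TV\tilde Z,\qquad\hat S(V)=P_n\tilde Z^TV(e+\rho).$$
First take $V=\Omega^{-1}$. Both $\|V\|$ and $E(\|Ve\|^2\mid\text{covariates})=\operatorname{tr}\Omega^{-1}$ are bounded. By (A.2),
$$E\|\tilde Z^TV\tilde Z\|^2\le CK^2,\qquad E\|\tilde Z^TVe\|^2\le CK,\qquad E\|\tilde Z^TV\rho\|^2\le CK\delta_n^2\to0.$$
Also $E\tilde Z^TVe=0$, and $\|E\tilde Z^TV\rho\|\le C\delta_n$ by (A.3) and the Cauchy–Schwarz inequality. Since $E\|P_n\xi-E\xi\|^2\le E\|\xi\|^2/n$, Chebyshev's inequality gives
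$$\begin{aligned}\hat G(V)&=E\tilde Z^TV\tilde Z+O_p(K/\sqrt n),\\ \hat S(V)&=P_n\tilde Z^TVe+E\tilde Z^TV\rho+o_p(n^{-1/2})=O_p(\delta_n).\end{aligned}\tag{A.4}$$

In the setting of estimated weights, $\Omega$ is constant, so $\|\cdot\|_\Omega$ is equivalent to the unweighted mean-square norm. The same calculation then gives (A.4) for every fixed $m\times m$ matrix $V$, and $\hat G(V)$ has operator norm $O_p(1)$.

### Proof of Theorem 1

By (A.3) and (A.4), the unweighted fit differs from $\alpha_0$ by $\tilde\Delta=\hat G(I)^{-1}\hat S(I)=O_p(\delta_n)$. Its residual is $\hat e=e+\rho-\tilde Z\tilde\Delta$. Each estimator in (5) equals $P_n\hat e^TV\hat e$ for a fixed symmetric $V$, and
$$P_n\hat e^TV\hat e-P_ne^TVe=2P_n\rho^TVe+P_n\rho^TV\rho-2\tilde\Delta^T\hat S(V)+\tilde\Delta^T\hat G(V)\tilde\Delta.$$
The first term on the right has mean zero and is $O_p(\delta_n/\sqrt n)$. The others are $O_p(\delta_n^2)$. Hence, up to $o_p(n^{-1/2})$, the estimators $\hat\sigma_v^2$ and $\hat\sigma_\varepsilon^2$ are the averages over subjects of
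$$v^2+\frac{2v}m\sum_j\varepsilon_j+T\qquad\text{and}\qquad\frac1m\sum_j\varepsilon_j^2-T,\qquad\text{where }T=\frac{\sum_{j\ne k}\varepsilon_j\varepsilon_k}{m(m-1)}.$$
The terms in each expression are uncorrelated, and $\operatorname{Var}T=2\sigma_\varepsilon^4/\{m(m-1)\}$. The central limit theorem gives the result. ∎

### The basic identity

Let $\hat G$ and $\hat S$ be computed with the weights used in (3). For both weightings,
$$\hat G=G+O_p(K/\sqrt n),\qquad\hat S=P_n\tilde Z^T\Omega^{-1}e+\langle\tilde Z,\rho\rangle+o_p(n^{-1/2})=O_p(\delta_n).\tag{A.5}$$
For known weights this is (A.4). For estimated weights, $\hat\Omega^{-1}-\Omega^{-1}=O_p(n^{-1/2})$ by Theorem 1. This changes $\hat G$ by $O_p(K/\sqrt n)$, by (A.2). It changes $\hat S$ by $O_p(\delta_n/\sqrt n)$, by linearity and (A.4) applied to the $m^2$ matrix units.

From now on we work on the event that the eigenvalues of $\hat G$ lie in a suitable fixed interval $[c,C]$. Its probability tends to one. For any root, put $\Delta=\hat\alpha-\alpha_0$. Then (3) reads
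$$\hat G\Delta+\zeta=\hat S.\tag{A.6}$$

### Proof of Theorem 2

The function $Q$ is continuous and tends to infinity with $\|\alpha\|$. It therefore has a minimizer, which is a root.

Multiply (A.6) by $\Delta^T$. On an inactive block $\Delta_\ell=\hat\alpha_\ell$, so $\Delta_\ell^T\zeta_\ell\ge0$. Dropping these terms, every root satisfies
$$c\|\Delta\|\le\|\hat S\|+\|\zeta_{\mathcal A}\|\le\|\hat S\|+\sqrt{p+q}\,\lambda_{\max}.\tag{A.7}$$
It suffices to bound $\Delta$, because $\|\hat\beta-\beta_0\|+\|\hat\theta-\theta_0\|\le2\|\Delta\|+C\delta_n$.

i) If $\lambda_{\max}\to0$, then (A.7) gives $\Delta=o_p(1)$ uniformly over roots. So each active $\|\hat\alpha_\ell\|$ tends to $\tau_\ell>0$ and exceeds $a\lambda_\ell$ with probability tending to one. On this event, for every root,
$$\zeta_{\mathcal A}=0,\qquad\text{and hence}\qquad\|\Delta\|\le\|\hat S\|/c=O_p(\delta_n).\tag{A.8}$$

ii) The slopes of $q_\lambda$ are $0$ and $-1/(a-1)$. So (C6) means that, for large $n$, each active $q_{\lambda_\ell}$ is constant within distance $\eta$ of $\tau_\ell$.

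If $a_n>0$, then some active block has $q_{\lambda_\ell}(\tau_\ell)=\lambda_\ell\ge\tau_\ell$, so $a_n\ge\min_{\mathcal A}\tau_\ell$. Thus $\lambda_{\max}\le a_n+\max_{\mathcal A}\tau_\ell\le Ca_n$, and (A.7) gives the claim.

If $a_n=0$, take a root of the equation in which the active tuning parameters are replaced by zero. By (A.7), it has $\|\Delta\|\le\|\hat S\|/c$. With probability tending to one, its active norms lie within $\eta$ of the $\tau_\ell$, where the original $q_{\lambda_\ell}$ vanish. It is then a root of the original equation. ∎

### Proof of Theorem 3

By (A.6) and (A.8), both $\Delta$ and $\zeta=\hat S-\hat G\Delta$ are $O_p(\delta_n)$, uniformly over roots. With probability tending to one, both have norm less than $\lambda_{\min}$. A nonzero inactive block would then satisfy $0<\|\hat\alpha_\ell\|<\lambda_\ell$. This forces $\|\zeta_\ell\|=\lambda_\ell\ge\lambda_{\min}$, a contradiction.

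Thus all inactive blocks vanish. Since $\zeta_{\mathcal A}=0$, the active rows of (3) are the normal equations of the oracle estimator. Their solution is unique because $\hat G$ is positive definite. ∎

### Proof of Theorem 4

Continuous functions are dense in $L^2[0,1]$. By Jackson's inequality and (C5), every element of $\mathcal G$ is therefore a limit of elements of $\mathcal G_n$. Since $\mathcal G_n\subset\mathcal G$, the $l$th column of $R_n-R$ has norm $\operatorname{dist}(Z\circ\varphi_l,\mathcal G_n)$. Hence $\|R_n-R\|_\Omega\to0$ and $\Sigma_n\to\Sigma^*$.

Write $R_n=\tilde ZL_n$, where $L_n$ is nonrandom and its inactive rows are zero. By (A.3), $\|L_n\|\le C\|R_n\|_\Omega\le C\|X^*\|_\Omega$. With probability tending to one, $\zeta$ vanishes on the active blocks and $\Delta$ vanishes on the inactive ones. Since $R_n\perp\mathcal G_n$, we then have
$$L_n^T\zeta=0,\qquad L_n^TG\Delta=\langle R_n,\tilde Z\rangle\Delta=\Sigma_n(\hat\beta^*-\beta_0^*),\qquad L_n^T\langle\tilde Z,\rho\rangle=\langle R_n,\rho\rangle=B_n.$$

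Moreover, $(\hat G-G)\Delta=O_p(K\delta_n/\sqrt n)=o_p(n^{-1/2})$ by (A.1). Multiplying (A.6) by $L_n^T$ and using (A.5) therefore gives
$$\Sigma_n(\hat\beta^*-\beta_0^*)=P_nR_n^T\Omega^{-1}e+B_n+o_p(n^{-1/2}).\tag{A.9}$$
Here $R_n$ may be replaced by $R$ in the average, because
$$nE\|P_n(R_n-R)^T\Omega^{-1}e\|^2=\|R_n-R\|_\Omega^2\to0.$$
The vectors $R_i^T\Omega_i^{-1}e_i$ are i.i.d. with mean zero and covariance $\Sigma^*$. The central limit theorem proves (8).

The left sides of (8) and (9) differ by the nonrandom vector $\sqrt n\,\Sigma_n^{-1}B_n$. They have the same limit law exactly when this vector tends to zero, that is, when $\sqrt nB_n\to0$.

Finally, $R\perp\rho$, so
$$\|B_n\|=\|\langle R_n-R,\rho\rangle\|\le\|R_n-R\|_\Omega\,\|\rho\|_\Omega.$$
In case i), with Hölder exponent $\kappa\in(1/2,1]$, Jackson's inequality gives $\|R_n-R\|_\Omega=O(K^{-\kappa})$. Hence $\sqrt nB_n=O(K^{1/2-\kappa})\to0$. In case ii), $\gamma_0$ can be chosen so that $\|\rho\|_\Omega=O(K^{-r-1})$. Hence $\sqrt nB_n=O(K^{-1/2})\to0$. ∎
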